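\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{defi}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Loss}{\mathcal{E}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Off-policy estimation with bounded memory:\\ the cost of the outcome model}
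\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The augmented inverse propensity weighting (\textsf{AIPW}) estimator with an online learner reads a bandit log once, but it carries a whole outcome model in order to estimate one number. We ask whether this memory is needed, and show that it is. For every bounded class of outcome models, we determine how far an estimator with $s$ bits of memory must stay from the oracle variance. Under overlap $B$ and unit noise, the minimax gap is $B$ times the squared $s$-th entropy number of the class, up to universal constant factors in the gap and in $s$. The upper bound is attained by a finite-state \textsf{AIPW} estimator under arbitrary adaptive logging. The lower bound holds for all estimators, at polynomial sample sizes, and for $p$ passes with $ps$ in place of $s$. When the noise is large, we sharpen the one-pass bound to Shannon's distortion-rate function. For isotropic linear models of large dimension $d$, the fraction of the excess variance of inverse propensity weighting that $s$ bits cannot remove is then $(1+o(1))2^{-2s/d}$.
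\end{abstract}

\section{Introduction}\label{sec:intro}

The value of a target policy, like an average treatment effect, is a single real number. When propensities are logged, inverse propensity weighting (\textsf{IPW}) estimates it with a running sum. The \textsf{AIPW} estimator \cite{rrz} reduces the variance by subtracting a fitted outcome model. Lee and Ma \cite{leema} showed that an online learner can supply this model even when the data are collected adaptively. Their estimator makes one pass, and between records it keeps only the running sum and the learner. This suggests a question: \emph{must a nearly efficient estimator of one number hold as many bits as an accurate outcome model?} Two features make the answer unclear.
\begin{itemize}
\item \textbf{The output does not contain the model.} The usual counting argument, that the final state must be able to name the answer, gives nothing that grows with the model class.
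\item \textbf{Corrections can be postponed.} As an informal example, take $d$ contexts, noiseless outcomes, and a target action played with probability $1/2$. For each context, count the visits since its target outcome was last seen. At the next sighting, add the count times the outcome to the sum. This reproduces the oracle estimator except for the last few visits. The counters typically occupy $O(d)$ bits, although a model of accuracy $\delta$ takes about $d\log(1/\delta)$ bits.
\end{itemize}
We show that, once outcomes are noisy, no such device saves more than a constant factor of memory.

\subsection{Main contributions}
Call $n\cdot\textsf{MSE}-v_*^2$ the \emph{efficiency loss}, where $v_*^2$ is the oracle variance of \cite{leema}. Let $e_k(\F)$ be the smallest radius at which $2^k$ balls cover the outcome class $\F$.
\begin{itemize}
\item First, a one-pass \textsf{AIPW} estimator with $s$ bits has asymptotic loss at most $Be_{s-1}(\F)^2$ under every adaptive logger with overlap $B$ (Theorem \ref{thm:upper}). For linear classes we give a finite-sample version that divides the memory among several passes.
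\item Second, and this is the main result, every $p$-pass estimator with $s$ bits has worst-case loss at least $cBe_{C_0ps}(\F)^2$ (Theorem \ref{thm:lower}). The constants are universal and $\F$ is arbitrary. The bound holds even in a balanced A/B test.
\item Third, for any fixed logger and large noise, the one-pass loss is at least the distortion-rate function of $\F$ at $s$ bits, with no constants lost (Theorem \ref{thm:sharp}). This gives an asymptotically exact trade-off for isotropic linear models.
\end{itemize}

\subsection{Related works}
\paragraph{Efficiency in off-policy estimation}
Finite-sample bounds in weighted $\ell_2$-norms were developed by Mou, Wainwright and Bartlett \cite{mou} for i.i.d.\ data and by Lee and Ma \cite{leema} for adaptive data. Efficiency bounds for adaptive experiments appear in \cite{shen,li}. These works place no limit on the estimator's memory. Klaassen \cite{klaassen} showed that an efficient estimator yields a consistent estimator of the influence function. That is a qualitative precedent for our question, but it does not say how much must be stored at any one time. The recent work \cite{alphabet} limits the label kept with each record, whereas we limit the state kept between records.

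\paragraph{Estimation with bounded memory}
The subject goes back to Cover \cite{cover}, whose use of long runs underlies our upper bound; see the survey \cite{berg}. Lower bounds are known for parity learning \cite{raz}, regression \cite{sd,ssv,quan}, and vector mean estimation \cite{wu}, where the Fisher information of the state is tracked. In these problems the target is itself high-dimensional. Closest in technique is the work on the coin problem \cite{bgw,multi}, which shows that maintaining $d$ approximate counters in $p$ passes takes $\Omega(d\log n/p)$ bits. We borrow three ideas from it: measuring progress by conditional variance, summing the information in a state over past inputs, and running all passes in parallel. Here the estimator need not report any counter, and it may avoid counters altogether by learning the model. The new step is an inequality that charges learning and postponement to the same budget, for an arbitrary class (Proposition \ref{prop:stream}). We know of no published bound that relates the efficiency loss under known propensities to memory.

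\section{Problem formulation}\label{sec:setup}

We use the sampling model of \cite{leema}. Contexts $X_i$ are i.i.d.\ with law $\Xi$. The action $A_i$ has density $\pi_i$ with respect to a base measure $\lambda_{\mathbb A}$, and $\pi_i$ may depend on $X_i$ and the past. The outcome $Y_i$ is drawn from a fixed kernel with mean $\mu^*(X_i,A_i)$. The target is
\[
\tau=\E\,\ip{g}{\mu^*}(X),\qquad \ip{g}{f}(x):=\int g(x,a)f(x,a)\,d\lambda_{\mathbb A}(a).
\]
We normalize $\int|g(x,a)|\,d\lambda_{\mathbb A}(a)=1$ for every $x$. This covers policy values and, after halving, the average treatment effect. Let $\Pol_B$ be the set of adaptive loggers with $|g|\le B\pi_i$ everywhere. A logger is \emph{fixed} if $\pi_i=\pi$ depends only on the current context. The $i$-th record is $(X_i,A_i,Y_i,w_i)$, where $w_i=(g/\pi_i)(X_i,A_i)$ and $0/0=0$. The oracle variance is
\[
v_*^2=\Var\big(\ip{g}{\mu^*}(X)\big)+\frac1n\sum_{i=1}^n\E\big[w_i^2\,\Var(Y_i\mid X_i,A_i)\big].
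\]
For a fixed logger, this is the semiparametric efficiency bound.

\begin{defi}\normalfont
For integers $p,s\ge1$, a \emph{$(p,s)$-estimator} has at most $2^s$ states and reads the records in order, $p$ times. At each step it moves to a new state and emits a real number. Both are measurable functions of the old state, the record, the pass number, the time, and a random seed independent of the data. The estimate is the sum of all emitted numbers.
\end{defi}

The clock, the seed and the write-only sum are free. An ordinary streaming algorithm is the special case that emits once, at the end, so our lower bounds apply to it.

Let $\F$ be a nonempty class of measurable functions from $\{g\ne0\}$ to $[-1,1]$, extended by zero. Fix a reference context law $\Xi_0$. Write
\[
\|f\|_\Xi^2=\E_{X\sim\Xi}\ip{|g|}{f^2}(X),\qquad \|f\|=\|f\|_{\Xi_0}.
\]
The \emph{entropy number} $e_k(\F)$ is the infimum of the radii at which $2^k$ balls centered in $\F$ cover $\F$ in $\|\cdot\|$. For a fixed logger $\pi$, with $w=g/\pi$, also put
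\[
u_f=wf-\ip gf,\qquad \|f\|_{\Xi,\pi}^2=\E_{\Xi\otimes\pi}\,u_f^2,
\]
and let $e_k^\pi(\F)$ be the entropy number for the seminorm $\|\cdot\|_{\Xi_0,\pi}$.

As in local minimax theory, we allow small perturbations of the instance. Let $n\ge16$ and $\rho=n^{-1/4}$. The class $\mathcal C_n(\sigma)$ contains the instances for which $|d\Xi/d\Xi_0-1|\le\rho$, all conditional variances are at most $\sigma^2$, and $|\mu^*-f|\le\rho$ on $\{g\neq0\}$ for some $f\in\F$. For a set $\Pol$ of loggers, the \emph{minimax efficiency loss} is
\[
\Loss_n(p,s;\Pol,\sigma)=\inf_{(p,s)\text{-estimators }\hat\tau}\ \sup_{\Pol\times\mathcal C_n(\sigma)}\big\{n\,\E(\hat\tau-\tau)^2-v_*^2\big\}.
\]
Throughout, $c$ and $C$ are positive universal constants that may change between occurrences. Entropy $\Ent$ and mutual information $\MI$ are in nats.

\section{Finite-state \textsf{AIPW} estimators and their guarantees}\label{sec:upper}

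Given models $\hat\mu_i$ that depend only on the seed and the first $i-1$ records, the \textsf{AIPW} estimator is
\[
\hat\tau=\frac1n\sum_{i=1}^n\big[w_i\{Y_i-\hat\mu_i(X_i,A_i)\}+\ip{g}{\hat\mu_i}(X_i)\big].
\]
By \cite[Lemma B.1]{leema}, applied conditionally on the seed,
\begin{equation}\label{eq:aipw}
n\,\E(\hat\tau-\tau)^2-v_*^2=\frac1n\sum_{i=1}^n\E\,\Var\big(w_i(\hat\mu_i-\mu^*)(X_i,A_i)\mid X_i,\text{past},\text{seed}\big).
\end{equation}
Since $w_i^2\le B|w_i|$, the $i$-th term is at most $B\,\E\|\hat\mu_i-\mu^*\|_\Xi^2$. For a fixed logger it equals $\E\|\hat\mu_i-\mu^*\|_{\Xi,\pi}^2$.

\subsection{General function approximation}
A learner needs only one bit more than it takes to name its current model.

\begin{thm}[Oracle inequality with $s$ bits]\label{thm:upper}
Fix $B$, $\sigma$, $s$, and $2^{s-1}$ functions $f_j$ with values in $[-1,1]$. There are $(1,s)$-estimators of \textnormal{\textsf{AIPW}} form with
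\[
n\,\E(\hat\tau-\tau)^2\le v_*^2+B\min_j\|f_j-\mu^*\|_\Xi^2+o(1)\qquad(n\to\infty),
\]
uniformly over $\Pol_B$, all $\Xi$, and all outcome kernels with $|\mu^*|\le2$ and variance at most $\sigma^2$ on $\{g\ne0\}$. For a fixed logger $\pi\in\Pol_B$, the same statement holds with middle term $\min_j\|f_j-\mu^*\|^2_{\Xi,\pi}$. Consequently,
\[
\limsup_n\Loss_n(1,s;\Pol_B,\sigma)\le Be_{s-1}(\F)^2,\qquad \limsup_n\Loss_n(1,s;\{\pi\},\sigma)\le e^\pi_{s-1}(\F)^2.
\]
\end{thm}

The proof is in Appendix \ref{app:upper}. The remainder decays very slowly, and we claim no useful rate for general classes.

\subsection{Linear function approximation}
For linear classes, which include the tabular one, polynomial sample sizes suffice.

\begin{prop}\label{prop:linear}
Suppose that $\F$ lies in a linear space of dimension $d$. Let $p\le d$, $\delta\in(0,1]$ and $n\ge4Bd^2$. If $s\ge\lceil d/p\rceil\log_2(11/\delta)+\log_2(3n^2)$, then
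\[
\Loss_n(p,s;\Pol_B,1)\le C\big(Bp\delta^2+B^{3/2}d/\sqrt n\big).
\]
\end{prop}
See Appendix \ref{app:linear} for the proof.

\section{Lower bounds: minimax efficiency loss}\label{sec:lower}

\subsection{A lower bound for every outcome class}
The hard loggers are not adaptive, and the estimator may know them.

\begin{assumption}\label{ass}\normalfont
The fixed logger $\pi\in\Pol_B$ is of one of two kinds.
\begin{enumerate}[label=(\alph*)]
\item \emph{Partial rollout.} Here $B\ge2$, and some atom $a_0$ of $\lambda_{\mathbb A}$ has $g(\cdot,a_0)=0$. The logger draws from $|g|$ with probability $1/B$ and plays $a_0$ otherwise.
\item \emph{Balanced A/B test.} The actions are $\pm1$ with counting measure, $g(x,a)=a/2$, $\pi=1/2$ and $B=1$. The members of $\F$ do not depend on $a$.
\end{enumerate}
\end{assumption}

\begin{thm}\label{thm:lower}
There is a universal integer $C_0$ with the following property. Under Assumption \ref{ass}, let $\delta=e_{C_0ps}(\F)>0$ and $n\ge C(Bps/\delta^2)^6$. Then
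\[
\Loss_n(p,s;\{\pi\},1)\ge cB\delta^2.
\]
\end{thm}

The proof occupies Appendices \ref{app:vt}--\ref{app:lower}. Together with Theorem \ref{thm:upper}, it gives
\begin{equation}\label{eq:main}
cB\,e_{C_0ps}(\F)^2\le\liminf_n\Loss_n(p,s;\Pol_B,1)\le\limsup_n\Loss_n(p,s;\Pol_B,1)\le B\,e_{s-1}(\F)^2.
\end{equation}
Thus, for a bounded number of passes, the memory needed for loss $\varepsilon$ is the metric entropy of $\F$ at scale $\sqrt{\varepsilon/B}$, up to constants in the entropy and in the scale. In particular, the asymptotic loss is zero for some finite $s$ exactly when $\F$ is finite up to null functions.

The idea is as follows. A nearly efficient estimator must approximate a sum $\sum_i\xi_iF_i$, where $\xi_i$ is the assignment coin and $F_i$ is the unknown mean outcome. On a window of $b$ records, it must remember the coins along each direction in which the $F_i$ are still uncertain. The effective number of these directions also bounds the information about the model that $b$ further records would bring. Windows of dyadic lengths with a common endpoint share one state. Summing over lengths therefore bounds by $O(ps)$ the total information in a sample long enough to learn the model.

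\subsection{The sharp constant for large noise}
For a fixed logger, define the distortion-rate function
\[
D_\pi(s)=\sup_f\ \inf\big\{\E\|u_f-\hat u\|^2_{L^2(\Xi_0\otimes\pi)}:\MI(u_f;\hat u)\le s\log2\big\}.
\]
The supremum is over finitely supported random elements $f$ of $\F$, and the infimum is over jointly distributed random functions $\hat u$.

\begin{thm}\label{thm:sharp}
For every fixed logger $\pi\in\Pol_B$, every $\F$ and every $s$,
\[
\lim_{\sigma\to\infty}\liminf_n\Loss_n(1,s;\{\pi\},\sigma)\ge D_\pi(s).
\]
\end{thm}
The outer limit exists by monotonicity, and Assumption \ref{ass} is not needed. The proof is in Appendix \ref{app:sharp}.

\subsection{Consequences for particular outcome models}

\paragraph{Tabular case}
Let $\F=[-1,1]^d$ on $d$ cells of equal mass, under Assumption \ref{ass}. A volume comparison gives $e_k(\F)\ge2^{-k/d}/3$. Take $p\le d$, $\varepsilon\le cB/p$, and $n$ above a fixed polynomial in $d$, $B$ and $1/\varepsilon$. By Theorem \ref{thm:lower}, loss $\varepsilon$ requires $\Omega\big(\frac dp\log\frac B\varepsilon\big)$ bits. By Proposition \ref{prop:linear}, $O\big(\frac dp\log\frac B\varepsilon+\log n\big)$ bits suffice. So noise removes the logarithmic saving described in Section \ref{sec:intro}.

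\paragraph{Smooth outcome models}
For a unit $\beta$-H\"older ball on $[0,1]^q$ with the uniform measure, $e_k(\F)\asymp k^{-\beta/q}$ \cite{kt}. For any fixed number of passes, the loss in \eqref{eq:main} is therefore of order $Bs^{-2\beta/q}$.

\paragraph{Linear outcome models}
For the linear class of \cite{leema}, Theorems \ref{thm:upper} and \ref{thm:sharp} meet when the features are isotropic.

\begin{cor}
Let $\F=\{\theta^\top\phi:\theta\in\mathbb R^d,\ \|\theta\|_2\le R\}$ with $d\ge2$, and suppose that $\|\theta^\top\phi\|^2_{\Xi_0,\pi}=\gamma\|\theta\|_2^2$. Uniformly in $s$,
\[
\lim_{\sigma\to\infty}\liminf_n\Loss_n(1,s;\{\pi\},\sigma)=\Big(1+O\Big(\frac{\log d}{d}\Big)\Big)\gamma R^2\,2^{-2s/d},
\]
and the same holds with $\limsup_n$.
\end{cor}
\begin{proof}
Take $\theta$ uniform on the ball. Shannon's lower bound \cite{berger} says that reproducing $\theta$ with mean squared error $D$ takes information at least $\log\mathrm{vol}(\text{ball})-\frac d2\log(2\pi eD/d)$. Stirling's formula and arbitrarily fine discretizations of $\theta$ give the required lower bound on $D_\pi(s)$. By \cite{rogers}, $Cd^{5/2}\delta^{-d}$ balls of radius $\delta\le1$ cover the unit ball. Projecting their centers onto the ball gives the required upper bound on $e^\pi_{s-1}(\F)^2$.
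\end{proof}

Here $\gamma R^2$ is the worst-case asymptotic loss of \textsf{IPW}. Each bit per coefficient divides it by four, and in this regime no one-pass estimator does better.

\appendix

\section{Some elementary inequalities}

\begin{lemma}\label{lem:dec}
Let $(T,\zeta)$ be independent of $V$, and let $F$ be a function of $V$. If $T$ is scalar and the vectors $\zeta,F$ are square integrable, then
$\E\Var(T+\ip\zeta F\mid V)\ge\tr(\Cov(\zeta)\Cov(F))$.
\end{lemma}
\begin{proof}
If $T$ is not square integrable, the left side is infinite. Otherwise expand around $\E F$. The cross term has mean zero, so the two sides differ by $\Var(T+\ip{\zeta}{\E F})$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $|F|\le1$, and let $Y,Y'$ be independent $\mathcal N(F,1)$ given $F$. Then
$\MI(F;Y,Y')\le\Var(F)\le8\,\E\Var(F\mid Y,Y')$.
\end{lemma}
\begin{proof}
Let $k_x$ be the density of $(Y,Y')$ given $F=x$, and $\bar k$ its marginal density. The information is at most $\E\,\mathsf{KL}(k_F\|k_{\E F})=\Var(F)$. With $F'$ an independent copy of $F$,
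\[
\E\Var(F\mid Y,Y')=\tfrac12\E\Big[(F-F')^2\int k_Fk_{F'}/\bar k\Big].
\]
By Cauchy--Schwarz, the integral is at least $(\int\sqrt{k_Fk_{F'}})^2=\exp(-(F-F')^2/2)\ge1/8$.
\end{proof}

\begin{lemma}\label{lem:tv}
Let two laws $\PP,\QQ$ of $(\D,Z)$, with $Z$ finitely valued, be at total variation distance at most $\gamma$. Under each, let $Z'$ be a conditionally independent copy of $Z$ given $\D$. The two laws of $(\D,Z,Z')$ are at distance at most $3\gamma$.
\end{lemma}
\begin{proof}
Replacing $\PP_{Z'|\D}$ by $\QQ_{Z'|\D}$ costs $\mathsf{TV}(\PP_{\D Z},\PP_\D\QQ_{Z|\D})\le2\gamma$. Then replacing $\PP_{\D Z}$ by $\QQ_{\D Z}$ costs at most $\gamma$.
\end{proof}

\section{Proofs for Section \ref{sec:upper}}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Put $N=2^{s-1}$. Suppose that record $i$ yields losses $\ell_i(j)\in[0,1]$ whose conditional means given the past are constants $q_j$. Let $q_*=\min_jq_j$.

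Split time into blocks of length $k=\lfloor\frac12\log_2n\rfloor$, of which $m=\lfloor n/k\rfloor$ are complete. The state is an index and a flag. In round $i$, with current index $J_i$, toss a coin with success probability $(1+\ell_i(J_i))/2$. The flag records whether all tosses in the block have succeeded. If they all do, the index advances cyclically at the end of the block.

Index $j$ is left with probability $a_j=((1+q_j)/2)^k\ge2^{-k}$ per block. Let $n_j$ be the expected number of complete blocks spent at $j$. The numbers of departures from any two indices differ by at most one, so $a_jn_j\le m\min_la_l+1$. Hence $n_j/m\le\exp(-k(q_j-q_*)/2)+2^k/m$, and
\begin{equation}\label{eq:select}
\frac1n\sum_{i}\E q_{J_i}-q_*\le N\Big(\frac1k+\frac{2^k}m\Big)+\frac kn\le\frac{CN}{\log n}.
\end{equation}

Let $Y^L$ be $Y$ clipped to $[-L,L]$, where $L=(\log n)^{1/4}$. Its conditional mean $\mu^L$ is within $(4+\sigma^2)/L$ of $\mu^*$ on $\{g\ne0\}$. For the adaptive and the fixed case respectively, take
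\[
\ell_i(j)=\frac{|w_i|\{Y_i^L-f_j(X_i,A_i)\}^2}{B(L+1)^2},\qquad
\ell_i(j)=\frac{\{w_iY_i^L-u_{f_j}(X_i,A_i)\}^2}{B^2(L+2)^2}.
\]
Up to constants that depend neither on $j$ nor on the past, the numerators have conditional means $\|f_j-\mu^L\|_\Xi^2$ and $\|f_j-\mu^L\|_{\Xi,\pi}^2$. The second claim uses $\E[u_f\mid X]=0$. Set $\hat\mu_i=f_{J_i}$ and combine \eqref{eq:select} with \eqref{eq:aipw}. The errors vanish because $L\to\infty$ and $L^2/\log n\to0$. For the last assertion, let the $f_j$ be a nearly optimal cover and use $\rho\to0$. \qed

\subsection{Proof of Proposition \ref{prop:linear}}\label{app:linear}
Discarding null directions, take a basis $\phi_1,\dots,\phi_d$ that is orthonormal for $\|\cdot\|$. Let $f=\theta^\top\phi\in\F$ be within $\rho$ of $\mu^*$, so that $\|\theta\|_2\le1$. Put $m=\lceil\sqrt{Bn}\rceil$. Then $m\ge B$ and $dm\le n$.

On the $j$-th segment of $m$ records, clip $|w_i|\phi_j(X_i,A_i)Y_i$ to $[-m,m]$, round it without bias to a neighboring integer, and add it to a counter. The counter takes at most $3n^2$ values. Let $\tilde\theta_j$ be its final value divided by $m$. Before clipping, each term has conditional second moment at most $5B$, and its conditional mean is the $j$-th coefficient of $\mu^*\,d\Xi/d\Xi_0$. Clipping changes this mean by at most $5B/m$. Since $\|\mu^*\,d\Xi/d\Xi_0-f\|\le3\rho$, orthogonality of martingale increments and Bessel's inequality give
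\[
\E\|\tilde\theta-\theta\|_2^2\le C(Bd/m+\rho^2)\le Cd\sqrt{B/n}.
\]

Assign to each pass a group $J$ of at most $d'=\lceil d/p\rceil$ coordinates. For $j\in J$ in turn, round $\tilde\theta_j$ toward zero on the grid $(\delta/\sqrt{d'})\mathbb Z$, store it as $\hat\theta_j$, and reuse the counter. Store zero instead if the stored vector would otherwise have norm above $2$. By volume comparison, this vector takes at most $(2.5\sqrt{2\pi e}/\delta)^{d'}\le(11/\delta)^{d'}$ values.

If $\|\tilde\theta_J\|_2\le2$, the exception never occurs. Otherwise $\|\tilde\theta_J-\theta_J\|_2\ge1$. In both cases,
$\|\hat\theta_J-\theta_J\|_2\le\delta+3\|\tilde\theta_J-\theta_J\|_2$.
Use $\hat\mu_i=0$ for $i\le dm$ and $\hat\mu_i=\hat\theta^\top\phi$ afterwards. The estimator is affine in $\hat\theta$, so each pass can emit the part belonging to its group, and the first pass also emits the \textsf{IPW} part. By \eqref{eq:aipw}, the loss is at most $CB(dm/n+p\delta^2+d\sqrt{B/n})$. \qed

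\section{Proofs for Section \ref{sec:lower}}

\subsection{Efficient estimators track the score}\label{app:vt}
Take a fixed logger $\pi\in\Pol_B$ and finitely many $f_v\in\F$. Let $h_v=\ip{g}{f_v}-\E_{\Xi_0}\ip g{f_v}$, so that $|h_v|\le2$. For $|\theta|\le\theta_0:=\rho/(2+\sigma^2B)$, the instance
\begin{equation}\label{eq:inst}
d\Xi=(1+\theta h_v)\,d\Xi_0,\qquad Y\mid X,A\sim\mathcal N(f_v+\theta\sigma^2w,\ \sigma^2)
\end{equation}
lies in $\mathcal C_n(\sigma)$. The score of one record for $\theta$ is
\begin{equation}\label{eq:score}
\dot\ell=\frac{h_v}{1+\theta h_v}+w(Y-f_v-\theta\sigma^2w).
\end{equation}
Let $S_n$ be the sum of the scores. Draw the index $V$ from any prior. Independently, draw $\theta$ from the density $q\propto(\theta_0^2-\theta^2)^2$ on $[-\theta_0,\theta_0]$, whose Fisher information is $10/\theta_0^2$. The next lemma is the van Trees argument \cite{gl} with its remainder kept.

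\begin{lemma}\label{lem:vt}
The worst-case efficiency loss of any estimator over the instances \eqref{eq:inst} is at least
\[
\frac1n\E\Var(n\hat\tau-S_n\mid V,\theta,\textnormal{seed})-\frac{C(1+\sigma^2B)^2}{\sqrt n}.
\]
\end{lemma}
\begin{proof}
We may assume that the Bayes risk is finite. Let $\psi=w(Y-\mu^*)+\ip g{\mu^*}-\tau$. On each instance, direct calculation gives $v_*^2=\E\psi^2$ and $\partial_\theta\tau=\E\psi\dot\ell$. Writing $\omega=\ip gw\in[0,B]$, we have
\[
|\dot\ell-\psi|=\Big|\frac{-\theta h_v^2}{1+\theta h_v}+\theta\,\E_{\Xi_0}h_v^2-\theta\sigma^2(\omega-\E_\Xi\omega)\Big|\le(12+\sigma^2B)\theta_0\le6\rho.
\]
Now average over the prior. Integration by parts in $\theta$ gives $\E[(\hat\tau-\tau)(S_n+q'/q)]=\E\,\partial_\theta\tau$. Also $\E(S_n+q'/q)^2=n\E\dot\ell^2+10/\theta_0^2$. Expanding the square yields
\[
n\,\E(\hat\tau-\tau)^2-\E v_*^2=\frac1n\E\big\{n(\hat\tau-\tau)-S_n-q'/q\big\}^2-\E(\dot\ell-\psi)^2-\frac{10}{n\theta_0^2}.
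\]
The claim follows because $\tau$ and $q'/q$ are functions of $(V,\theta)$.
\end{proof}

\subsection{Tracking the score takes memory}\label{app:stream}
Consider the following stream. The index $V$ takes finitely many values. Given $V=v$, the pairs $W_i=(U_i,\tilde Y_i)$ are i.i.d., with
\[
U_i\sim\nu_v,\qquad \tilde Y_i\mid U_i\sim\mathcal N(F_v(U_i),1),\qquad |F_v|\le1,\qquad\mathsf{KL}(\nu_v\|\nu_0)\le\kappa
\]
for some reference law $\nu_0$. The signs $\xi_i$ are uniform, mutually independent, and independent of $(V,W_{1:n})$.

\begin{prop}\label{prop:stream}
Let $T$ be a deterministic $(p,s)$-estimator that reads the records $O_i=(W_i,\xi_i)$. For any measurable functions $c_v$, put
\[
\Lambda=\E\Var\Big(T+\sum_{i=1}^n\{\xi_iF_V(U_i)+c_V(W_i)\}\ \Big|\ V\Big).
\]
For every power of two $K$ with $2\le K\le n/2$,
\[
\MI(V;W_{1:K})\le C\Big(ps+K\kappa+\frac{K\Lambda}n+\sqrt{\frac{K^5ps}n}\Big).
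\]
\end{prop}

\begin{proof}
\emph{Step 1: windows.} Let $M_*$ list the states at the start of the $p$ passes. Let $M_t$ consist of $M_*$ and the $p$ states reached after record $t$. Then $\Ent(M_t)\le S:=2ps$. For $u<t$, both $M_t$ and the total emission on the window $(u,t]$ are functions of $M_u$ and $O_{u+1:t}$.

Fix $0=t_0<\dots<t_k=n$ and jointly attainable values $m_0,\dots,m_k$. By induction over the passes, the event $\{M_{t_j}=m_j\text{ for all }j\}$ is the intersection of the events that window $j$ carries $m_{j-1}$ to $m_j$. Hence, given $V$ and all the $M_{t_j}$, the windows are independent. Each has its i.i.d.\ law conditioned on its own event.

Now let $0\le u\le n-K$, $b\in\{2,4,\dots,K\}$ and $t=u+b$. Write
\[
\xi=\xi_{u+1:t},\qquad F=(F_V(U_i))_{u<i\le t},\qquad \D=(M_u,M_t,W_{u+1:t}),\qquad\eta=\E[\xi\mid\D].
\]
Given $(V,\D)$, the vector $\xi$ is uniform on a set determined by $\D$. So $\xi$ and $V$ are independent given $\D$. Let $J=(u,u+b/2]$ be the older half of the window, and let a subscript $J$ set the other coordinates to zero. Define
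\[
\alpha_{u,b}=\E\|\eta_J\|_2^2,\qquad r_{u,b}=\E\tr\{\Cov(\xi\mid\D)\Cov(F\mid\D)\}.
\]

\emph{Step 2: two budgets.} We claim that
\begin{equation}\label{eq:budget}
\sum_ur_{u,b}\le b\Lambda\quad\text{for each }b,\qquad\qquad\sum_{u,b}\alpha_{u,b}\le2nS.
\end{equation}
For the first bound, split the windows of length $b$ into $b$ disjoint families. For one family, condition on $V$, $M_0$, $M_n$ and the states at all its endpoints. By Step 1, the conditional variance of the sum in $\Lambda$ adds over windows. Condition each window further on its $W_i$ and apply Lemma \ref{lem:dec} given $\D$. This shows that the $r_{u,b}$ of the family sum to at most $\Lambda$.

For the second bound, let $i\in J$. Since $\D$ is a function of $(M_t,W_{1:n},\xi_{1:i-1})$, Pinsker's inequality gives
\[
\E\eta_i^2\le2\,\MI(\xi_i;\D)\le2\,\MI(\xi_i;M_t\mid W_{1:n},\xi_{1:i-1}).
\]
For fixed $t$, the sets $J=(t-b,t-b/2]$ are disjoint. By the chain rule, their total contribution is at most $2\Ent(M_t)$. Summing over $t$ proves \eqref{eq:budget}.

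\emph{Step 3: a window of fresh records.} Fix $u$. Let $\QQ$ be the law under which $(V,M_u)$ keeps its distribution and the next $K$ records are drawn afresh given $V$. Compute $M_t$ from them by the same map as before. For one pass, $\QQ$ is the true law. In this step and the next, everything is computed under $\QQ$.

Put $\G=(M_u,W_{u+1:t})$. The vector $\xi$ is uniform and independent of $(V,\G)$, and $M_t$ is a function of $(\G,\xi)$. So $\xi$ and $V$ are again independent given $\D$, and $\Cov(F\mid\D)=\Cov(F\mid\G)=:\Sigma$. Set
\[
\Pi=\Sigma(I+\Sigma)^{-1},\qquad d_{u,b}=\E\tr\Pi.
\]
The $W_i$ in the window are exchangeable given $(V,M_u)$, so $\E\Pi_{ii}=d_{u,b}/b$ for every $i$. Since $\Pi$ is a function of $\D$,
\[
d_{u,b}/2=\E\ip{\xi_J}{\Pi\xi}=\E\ip{\eta_J}{\Pi\eta}+\E\ip{\xi_J}{\Pi(\xi-\eta)}.
\]
We have $\E\|\Pi\eta\|_2^2\le\E\tr\Pi^2\le d_{u,b}$ and $\E\ip{\xi_J}{\Pi\xi_J}=d_{u,b}/2$. Moreover $\E\ip{\xi-\eta}{\Pi(\xi-\eta)}\le r^\QQ_{u,b}$, because $\Pi\preceq\Sigma$. Cauchy--Schwarz therefore gives $d_{u,b}/2\le(\alpha^\QQ_{u,b}d_{u,b})^{1/2}+(r^\QQ_{u,b}d_{u,b}/2)^{1/2}$, and so
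\begin{equation}\label{eq:dim}
d_{u,b}\le8\alpha_{u,b}^\QQ+4r_{u,b}^\QQ.
\end{equation}

\emph{Step 4: information about the model.} Give each fresh record a second outcome $\tilde Y_i'\sim\mathcal N(F_V(U_i),1)$ with independent noise. Let
\[
Z_k=(U_{u+k},\tilde Y_{u+k},\tilde Y'_{u+k}),\qquad\Delta_k=\MI(V;Z_k\mid M_u,Z_{1:k-1}).
\]
Given $(V,M_u)$ the $Z_k$ are i.i.d., so $\Delta_k=\MI(V;Z_1\mid M_u)-\MI(Z_k;Z_{1:k-1}\mid M_u)$ is nonincreasing in $k$. The coordinate $U_{u+k}$ contributes at most $\kappa$ to $\Delta_k$. Lemma \ref{lem:gauss}, applied conditionally, gives $\Delta_1\le\kappa+1$ and
\[
\Delta_b\le\kappa+8\,\E\Var\big(F_V(U_t)\mid\G,\tilde Y'_{u+1:t}\big)\le\kappa+8d_{u,b}/b.
\]
The last step holds because, given $\G$, the best affine predictor of $F$ from $\tilde Y'_{u+1:t}$ has error covariance $\Sigma-\Sigma(I+\Sigma)^{-1}\Sigma=\Pi$. By the chain rule and monotonicity,
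\begin{equation}\label{eq:info}
\MI(V;W_{1:K})\le S+\Delta_1+\sum_bb\Delta_b\le S+1+2K\kappa+8\sum_bd_{u,b}.
\end{equation}

\emph{Step 5: return to the true law.} Let $\gamma_u$ be the total variation distance between the true law of $(V,M_u,O_{u+1:u+K})$ and $\QQ$. Since $M_u$ is a function of $(M_*,O_{1:u})$, Pinsker's inequality gives
\[
2\gamma_u^2\le\MI(O_{u+1:u+K};M_u\mid V)\le\sum_{i=u+1}^{u+K}\MI(O_i;M_*\mid V,O_{1:i-1}).
\]
Thus $2\sum_u\gamma_u^2\le KS$, and $\sum_u\gamma_u\le\sqrt{nKS}$.

Under either law, let $(\xi',V')$ be a conditionally independent copy of $(\xi,V)$ given $\D$, with mean vector $F'$. As $\xi$ and $V$ are independent given $\D$,
\[
8\alpha_{u,b}+4r_{u,b}=\E\big[8\ip{\xi_J}{\xi'_J}+\ip{\xi-\xi'}{F-F'}^2\big].
\]
The integrand lies in an interval of length $20b^2$. Lemma \ref{lem:tv} and \eqref{eq:dim} now give $d_{u,b}\le8\alpha_{u,b}+4r_{u,b}+60b^2\gamma_u$, with $\alpha$ and $r$ under the true law. Insert this into \eqref{eq:info} and average over the at least $n/2$ values of $u$. The proposition follows from \eqref{eq:budget}, $\sum_bb\le2K$ and $\sum_bb^2\le2K^2$.
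\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Put $N=2^{C_0ps}$. No $N$ balls of radius $\delta/2$ centered in $\F$ cover $\F$. Hence there are $f_1,\dots,f_N\in\F$ at pairwise distances above $\delta/2$. Take $V$ uniform and $\sigma=1$ in \eqref{eq:inst}, and condition on $\theta$ and the seed. We first write the data as a stream of the kind in Appendix \ref{app:stream}.

In case (a), draw $A^+$ from $|g|(X,\cdot)$ and let $\varsigma=\operatorname{sign}g(X,A^+)$. Independently draw $\chi\sim\mathrm{Bernoulli}(2/B)$ and $Y^0\sim\mathcal N(0,1)$. Put
\[
U=(X,A^+,\chi,Y^0),\qquad F_v(U)=\chi\varsigma f_v(X,A^+).
\]
If $\chi=\xi=1$, the record has action $A^+$ and outcome $\varsigma(\tilde Y+\theta B)$. Otherwise it has action $a_0$ and outcome $Y^0$. This reproduces \eqref{eq:inst}, and
\[
\dot\ell=\frac{h_v}{1+\theta h_v}+\frac B2(1+\xi)\{\chi\tilde Y-F_v(U)\}.
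\]
In case (b), $h_v=0$. Take $U=X$, $\xi=A$, $F_v=f_v$ and $\tilde Y=Y-\theta\xi$. Then $\dot\ell=\xi\{\tilde Y-F_v(U)\}$.

In both cases, the terms of $\dot\ell$ that do not involve $v$ can be absorbed into the emissions. Those that do not involve $\xi$ can be absorbed into $c_v$. After rescaling, we obtain a deterministic $(p,s)$-estimator $T$ whose $\Lambda$ satisfies
\begin{equation}\label{eq:red}
\E\Var(n\hat\tau-S_n\mid V)\ge B^2\Lambda/4.
\end{equation}
Let $\nu_0$ be the law of $U$ when $X\sim\Xi_0$. Then $|d\nu_v/d\nu_0-1|\le\rho\le1/2$, so we may take $\kappa=\rho^2=n^{-1/2}$.

The Hellinger affinity between the laws of $W_1$ under $v\ne v'$ is
\[
\int\exp\{-(F_v-F_{v'})^2/8\}\sqrt{d\nu_v\,d\nu_{v'}}\le1-\frac{\|f_v-f_{v'}\|^2}{11B}\le1-\frac{\delta^2}{44B}.
\]
Here we used $1-\exp(-x/8)\ge x/11$ on $[0,4]$. In case (a) we also used $\nu_v\ge\nu_0/2$ and $\E\chi=2/B$, and in case (b) that $\nu_v=\nu_0$.

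Let $K$ be the least power of two that is at least $44B\log(4N)/\delta^2$. Then $ps\le K\le264B\log N/\delta^2$. By a union bound, maximum likelihood recovers $V$ from $W_{1:K}$ with error probability at most $N\exp(-K\delta^2/(44B))\le1/4$. Our assumption on $n$ ensures $n\ge K^6$. Fano's inequality and Proposition \ref{prop:stream} give
\[
\tfrac34\log N-\log2\le\MI(V;W_{1:K})\le C(ps+2+K\Lambda/n).
\]
This constant $C$ does not depend on $C_0$. Choosing $C_0$ large therefore yields $\Lambda/n\ge c\log N/K\ge c\delta^2/B$, for every $\theta$ and every seed. By \eqref{eq:red} and Lemma \ref{lem:vt}, the loss is at least $cB\delta^2-CB^2/\sqrt n$. The assumption on $n$ makes the second term at most half of the first. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
Fix a finitely supported prior, and write $u_v=u_{f_v}$. Identify each $u_v$ with its coordinates in an orthonormal basis of their span in $L^2(\Xi_0\otimes\pi)$. The basis functions have mean zero, and $\|u_v\|_2^2\le B$. For $\lambda>0$ and a random vector $\zeta$, let
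\[
\Psi_\lambda(\zeta)=\inf_{\hat\zeta}\big\{\MI(\zeta;\hat\zeta)+\lambda\E\|\zeta-\hat\zeta\|_2^2\big\}.
\]
Among vectors with a given covariance, the Gaussian maximizes $\Psi_\lambda$ \cite{berger}. Indeed, its optimal channel is affine with additive Gaussian noise. On any other such vector, after centering, this channel has the same distortion and no more information.

\emph{Step 1: windows.} Use the instances \eqref{eq:inst}, and condition on $\theta$ and the seed. All error terms below are uniform in these and in the estimator. By \eqref{eq:score},
\[
\dot\ell=w(Y-\theta\sigma^2w)-u_v-\E_{\Xi_0}\ip g{f_v}+O(\rho).
\]
Absorb the first term into the emissions, and call the resulting $(1,s)$-estimator $T=n\hat\tau-\sum_iw_i(Y_i-\theta\sigma^2w_i)$. The remainders are i.i.d.\ given $V$, so
\begin{equation}\label{eq:L}
\Big\{\frac1n\E\Var(n\hat\tau-S_n\mid V)\Big\}^{1/2}\ge\sqrt{\Lambda/n}-O(\rho),\qquad\Lambda:=\E\Var\Big(T+\sum_iu_V(X_i,A_i)\Bigm|V\Big).
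\end{equation}
Take $m=\lfloor n/b\rfloor$ consecutive windows of a fixed length $b$, and let $M_j$ now denote the state after $j$ windows. Write the part of this sum that belongs to window $j$ as $\sqrt b\,(T_j+\ip{u_V}{Z_j})$. Here $Z_j$ is the sum of the vector of basis functions over the window, divided by $\sqrt b$. As in Step 2 of Proposition \ref{prop:stream},
\[
\Lambda\ge b\sum_{j=1}^mr_j,\qquad r_j:=\E\Var(T_j+\ip{u_V}{Z_j}\mid V,M_{j-1},M_j).
\]

\emph{Step 2: one window reveals almost nothing.} Let $\QQ$ keep the law of $(V,M_{j-1})$ and draw the records of window $j$ i.i.d., independently of this pair. Under $\QQ$, $(X,A)\sim\Xi_0\otimes\pi$, and $Y$ is an independent $\mathcal N(0,\sigma^2)$ variable conditioned on $|Y|\le\sigma^{3/2}$. Comparing densities shows that, given $(V,M_{j-1})$, the true law of the window dominates $(1-\beta)\QQ$, where
\[
1-\beta=\big\{(1-\rho)\,\PP(|\mathcal N(0,1)|\le\sqrt\sigma)\exp(-2\sigma^{-1/2}-2\sigma^{-2})\big\}^b.
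\]
Put $\Sigma=\Cov(u_V\mid M_{j-1})$ and $\hat Z=\E_\QQ[Z_j\mid M_{j-1},M_j]$. Under $\QQ$, the window is independent of $V$ given the two states. Domination and Lemma \ref{lem:dec} give
\begin{equation}\label{eq:rj}
r_j\ge(1-\beta)\,\E_\QQ\|\Sigma^{1/2}(Z_j-\hat Z)\|_2^2.
\end{equation}
Entropy is uniformly continuous on the laws on $2^s$ points. Hence, with $\iota(\beta)\to0$ as $\beta\to0$,
\begin{equation}\label{eq:H}
\Ent_\QQ(M_j\mid M_{j-1})=\Ent_\QQ(M_j\mid M_{j-1},V)\le\Ent(M_j\mid V)+\iota(\beta)\le s\log2-\MI(V;M_j)+\iota(\beta).
\end{equation}

\emph{Step 3: the imbalance is at least as hard to compress as the model.} Under $\QQ$, the vector $Z_j$ has mean zero and identity covariance. By the central limit theorem and convergence of second moments, it can be coupled to a standard Gaussian $Z$ with $\E\|Z_j-Z\|_2^2\le\epsilon_b^2$, where $\epsilon_b\to0$ as $b\to\infty$. The coupling can be taken independent of $(V,M_{j-1})$.

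Given $M_{j-1}$, the vector $\Sigma^{1/2}Z$ is Gaussian with the same covariance as $u_V$. Its reproduction $\Sigma^{1/2}\hat Z$ is a function of $M_j$. To reproduce $u_V$, first reveal $M_{j-1}$ and then use the Gaussian comparison. With \eqref{eq:rj} and $\Sigma\preceq BI$, this gives
\[
\Psi_\lambda(u_V)\le\MI(V;M_{j-1})+\Ent_\QQ(M_j\mid M_{j-1})+\lambda\Big(\sqrt{\frac{r_j}{1-\beta}}+\sqrt B\,\epsilon_b\Big)^2.
\]
Insert \eqref{eq:H} and average over $j$. The information terms telescope, and $\MI(V;M_0)=0$. The last term is concave in $r_j$, so
\[
\Psi_\lambda(u_V)\le s\log2+\iota(\beta)+\lambda\Big(\sqrt{\frac{\Lambda}{mb(1-\beta)}}+\sqrt B\,\epsilon_b\Big)^2.
\]
Combine this with \eqref{eq:L} and Lemma \ref{lem:vt}. Let $n\to\infty$, then $\sigma\to\infty$, and then $b\to\infty$. The limit in the theorem is thus at least $\{\Psi_\lambda(u_V)-s\log2\}/\lambda$ for every $\lambda>0$.

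The distortion-rate function of $u_V$ is finite, convex and nonincreasing, and it vanishes at rate $\Ent(V)$. If it is positive at $s\log2$, it has a supporting line there of some slope $-1/\lambda$, and for this $\lambda$ our bound equals its value. If it is zero there, let $\lambda\to\infty$. Taking the supremum over priors completes the proof. \qed

\end{document}
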